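\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\title{An Optimal Discrete Weyl's Law for IGA Laplace Eigenfrequencies:
Impact of Reparametrization on the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Galerkin discretization of the one-dimensional Dirichlet Laplacian
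by maximally smooth splines of fixed degree $p$ on $n$ elements, under a $C^2$
reparametrization $\phi$ with $\phi'>0$ and $\phi''\ne0$ everywhere. The uniform
discrete Weyl's law of Lamsahel, El Akri and Ratnani counts the eigenfrequencies
with an error $o(n)$. We reduce this error to $o(\log n)$, prove that this is
optimal in the class, and obtain $O(1)$ when $\phi''$ is H\"older continuous.
After a fixed number of boundary eigenfrequencies is set aside, we also determine
the reciprocal of every gap up to a uniform $o(1)$. The uniform gap property
follows for $p\le2$, and for $p=3,4$ when $\max\phi'/\min\phi'$ is below a sharp
threshold. For every $p\ge3$ it fails for some quadratic reparametrizations.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}}Laplace operator, isogeometric
analysis, reparametrization, discrete Weyl's law, spectral gap, outliers.}

\section{Introduction}\label{sec1}

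Isogeometric Analysis (IGA) \cite{HCB} discretizes differential equations with
smooth splines. On a uniform grid it reproduces the spectrum of the Laplace
operator well, apart from a few large eigenvalues called outliers \cite{CRBH}.
This case has been examined in detail. Closed forms for $p=1,2$ and a conjectured
expansion for higher degrees are given in \cite{EFG}, and outlier-free subspaces
are analyzed in \cite{MSS,LMR}. For Toeplitz matrices with a simple symbol,
asymptotic formulas for individual eigenvalues are also available \cite{BGM,DIK}.

Non-uniform grids arise in the control of waves. Ervedoza, Marica and Zuazua
\cite{EMZ} showed that a concave reparametrization restores uniform boundary
observability for finite differences and linear elements. The related spectral
question is whether consecutive eigenfrequencies stay a fixed distance apart as
the grid is refined. This is the \emph{uniform gap property}. Bianchi and
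Serra-Capizzano \cite{BS} proved an averaged version for IGA, and the uniform
version is recorded as an open problem in \cite{LER24}. Ayd{\i}n \cite{Ay}
recently obtained a gap on arbitrary meshes for nodal schemes without stop bands.
That condition excludes Galerkin elements with the consistent mass matrix.

The available results for reparametrized IGA come from Generalized Locally
Toeplitz (GLT) theory \cite{GS}. They are the discrete Weyl's law of Bianchi
\cite{Bi} and the uniform law, ordering theorems and eigenfrequency estimates of
Lamsahel, El Akri and Ratnani \cite{LER}. These count the eigenfrequencies up to
$o(n)$, which does not resolve a single gap. An almost-everywhere spacing formula
is stated in \cite[Corollary 3.4 of the arXiv version]{Bi}. Its derivation
replaces eigenvalues by samples of the symbol inside a difference quotient, a
step that needs more accuracy than a distribution result provides, and we do not
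use it.

In this work we ask: \textsl{what is the true error in the discrete Weyl's law,
and does the law still hold on the scale of one eigenfrequency?} We answer by
reducing the spline pencil to a Jacobi matrix through congruences. The Jacobi
matrix is then treated with classical tools: Sturm oscillation theory \cite{Te},
Pr\"ufer variables \cite{KLS}, and the WKB method with Airy matching
\cite{Ol,GeS}. The turning points that occur correspond to the internal
reflections of numerical waves described in \cite{BMZ}. Our lower bound uses a
resonant perturbation in the spirit of von Neumann and Wigner \cite{vNW}.

\subsection{Main results}

Let $p\ge1$ be fixed and $N=n+p-2$. As in \cite{LER}, the admissible
reparametrizations are
\[
\mathbf C_{[0,1]}=\{\phi\in C^2([0,1]):\ \phi'>0,\ [\phi''>0\text{ or }\phi''<0],\
\phi(0)=0,\ \phi(1)=1\}.
\]
Let $\lambda_1\le\dots\le\lambda_N$ be the IGA eigenvalues, and let
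$e_p(\theta)/\phi'(x)^2$ be their GLT symbol (Section \ref{sec2}). We set
\begin{gather*}
\cN_n(y)=\big|\{k:\sqrt{\lambda_k}\le ny\}\big|,\qquad
\Psi(y)=\operatorname{meas}\big\{(x,\theta)\in[0,1]\times[0,\pi]:
\sqrt{e_p(\theta)}\le y\phi'(x)\big\},\\
R_n=\sup_{y\ge0}\Big|\cN_n(y)-\frac n\pi\Psi(y)\Big|,\qquad
\varpi_n=\sup_{|x-x'|\le n^{-1/2}}|\phi''(x)-\phi''(x')|.
\end{gather*}
The uniform law \cite[Theorem 5.1]{LER} says that $R_n=o(n)$. For
$\phi\in\mathbf C_{[0,1]}$ we prove the following.

\begin{enumerate}
\item Theorem \ref{weyl} gives
\[
R_n\le C(1+\varpi_n\log n).
\]
Hence $R_n=o(\log n)$ always, and $R_n=O(1)$ if $\phi''$ is H\"older continuous.
By Theorem \ref{sharp}, the rate $o(\log n)$ cannot be improved in
$\mathbf C_{[0,1]}$ for any $p$.

\item Sampling the rearranged symbol approximates all non-outlier
eigenfrequencies with relative error $O((R_n/n)^{2/3})$ (Corollary \ref{rel}).
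In \cite{LER} the relative error was shown to tend to zero only under an
additional hypothesis.

\item The spectrum consists of $2m$ boundary eigenfrequencies, where $m$ depends
only on $p$, and of bulk eigenfrequencies $\omega_1\le\dots\le\omega_{N-2m}$.
Theorem \ref{spacing} shows that
\[
\max_k\Big|\frac{\pi}{\omega_{k+1}-\omega_k}-\Psi'\Big(\frac{\omega_k}{n}\Big)\Big|
\longrightarrow0 .
\]

\item If $\varpi_n\log n\to0$, a quantization rule locates the bulk
eigenfrequencies up to $o(1)$ whenever $\omega_k/n$ stays away from $0$ and from
two critical values (Theorem \ref{quant}).

\item The smallest gap tends to $\pi/\max\Psi'>0$ for $p=1,2$, and for $p=3,4$
when $\max\phi'/\min\phi'$ is below a sharp threshold. For every $p\ge3$ there
are quadratic $\phi$ for which its lower limit is zero (Corollary \ref{gap}).
For $p\ge5$ we give a sufficient condition for a uniform gap, but we do not prove
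that it can be met.
\end{enumerate}

\subsection{Outline of the Paper}

Section \ref{sec2} describes the discretization, the symbol and the boundary
modes. Section \ref{sec3} reduces the problem to a Jacobi matrix, whose solutions
are studied in Section \ref{sec4}. Section \ref{sec5} proves the optimal Weyl's
law and the eigenfrequency estimates. Section \ref{sec6} treats the gaps, and
Section \ref{sec7} lists the remaining questions.

\section{Preliminaries}\label{sec2}

Replacing $\phi(x)$ by $1-\phi(1-x)$ does not change the spectrum, so in all
proofs we assume $\phi''>0$. We write $\rho=\phi'$. The letters $C,c,\gamma$
denote positive constants that do not depend on $n$, and $n$ is always large. For
a symmetric matrix or quadratic form, $\ind$ is the number of nonpositive
eigenvalues.

\subsection{Galerkin B-spline IGA Discretization}

We use the variable $t=nx$. Consider the B-splines of degree $p$ on $[0,n]$ with
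simple interior knots at the integers and end knots of multiplicity $p+1$. Let
$B_1,\dots,B_N$ be those that vanish at both ends. We identify a spline with its
coefficient vector and put
\[
K(v)=\int_0^n\frac{v'(t)^2}{\rho(t/n)}\,dt,\qquad
M(v)=\int_0^n\rho(t/n)\,v(t)^2\,dt .
\]
The eigenvalues of the pencil $(K,M)$ are $n^{-2}\lambda_k$, so
$\cN_n(y)=\ind(K-y^2M)$. The matrices $K$, $M$ and $M^{-1}$ are bounded uniformly
in $n$. For $p\le i\le n-1$, the function $B_i$ is a cardinal B-spline centered at
$nx_i$, where
\[
x_i=\frac1n\Big(i-\frac{p-1}2\Big),\qquad x_{N+1-i}=1-x_i .
\]
The lowest part of the spectrum is covered by a standard estimate \cite{SF}.

\begin{lemma}\label{low}
For $k\le cn$ we have $k\pi\le\sqrt{\lambda_k}\le k\pi(1+Ck^2/n^2)$.
\end{lemma}

\begin{proof}
The lower bound is the min-max principle. Let $\Pi$ be the Ritz projection onto
the discrete space in the physical variable. Since $\phi$ is a $C^2$
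diffeomorphism, $\|u-\Pi u\|_{L^2}\le Cn^{-2}\|u''\|_{L^2}$. On the span of the
first $k$ exact eigenfunctions this gives $\|\Pi u\|\ge(1-Ck^2/n^2)\|u\|$, while
$\|(\Pi u)'\|\le k\pi\|u\|$. The upper bound follows by min-max.
\end{proof}

\subsection{The IGA Symbol}

Let $S_l(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-l}$. By Poisson summation,
the symbols of the cardinal stiffness and mass matrices are the cosine polynomials
\[
f_p=(2-2\cos\theta)^{p+1}S_{2p},\qquad g_p=(2-2\cos\theta)^{p+1}S_{2p+2}>0,
\]
and $e_p=f_p/g_p$. Thus $e_p(\theta)=E(2-2\cos\theta)$, where $E$ is a rational
function with $E(0)=0$ and $E'(0)=1$.

\begin{lemma}\label{mono}
We have $E'>0$ on $[0,4]$.
\end{lemma}

\begin{proof}
For $S=S_{2p}$ we have $S''/S=2p(2p+1)/e_p$. The function $V=S'''S-S''S'$ vanishes
at $\pi$. Also $V'=S''''S-(S'')^2>0$, because $S_{2p}S_{2p+4}\ge S_{2p+2}^2$.
Hence $e_p'>0$ on $(0,\pi)$ and $e_p''(\pi)<0$.
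\end{proof}

Put
\[
\sigma=\sqrt{e_p(\pi)},\qquad y_-=\frac{\sigma}{\max\phi'},\qquad
y_+=\frac{\sigma}{\min\phi'}.
\]
Let $\vartheta:[0,\sigma]\to[0,\pi]$ be the inverse of $\sqrt{e_p}$, extended by
$\vartheta(s)=\pi$ for $s>\sigma$. By Lemma \ref{mono}, $\vartheta(s)=s+O(s^3)$,
and for $D=\sigma-s\in(0,\sigma)$,
\begin{equation}\label{theta}
\sin\vartheta\asymp s\sqrt D,\qquad \pi-\vartheta\asymp\sqrt D,\qquad
\vartheta'\asymp D^{-1/2},\qquad|\vartheta''|\le CD^{-3/2}.
\end{equation}
We have $\Psi(y)=\int_0^1\vartheta(y\rho(x))\,dx$. The substitution $s=y\rho(x)$
shows that $\Psi\in C^1([0,\infty))$, with
\begin{equation}\label{psi}
\Psi'(y)=\int_{\{y\rho<\sigma\}}\rho\,\vartheta'(y\rho)\,dx,\qquad
\Psi'(y)\ge c\sqrt{y_+-y}\ \text{ on }[0,y_+],\qquad \Psi(y)=y+O(y^3).
\end{equation}

Let $w(s)=E^{-1}(s^2)$ up to a point slightly beyond $\sigma$, and continue $w$
smoothly with $w'>0$. Then $w'(s)\asymp s$ on bounded sets,
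$w=2-2\cos\vartheta$ on $[0,\sigma]$, and
\begin{equation}\label{factor}
f_p(\theta)-s^2g_p(\theta)=\big(2-2\cos\theta-w(s)\big)\,r(s,\theta),\qquad r>0 .
\end{equation}
The function $r$ is smooth in $s$, and even, periodic and analytic in $\theta$.
For $s\le\sigma$ it is a cosine polynomial.

\subsection{Boundary Modes}

Let $\mathbb S$ be the space of $C^{p-1}$ splines of degree $p$ with integer knots
that belong to $H_0^1(0,\infty)$. A \emph{boundary mode} of frequency $\mu>0$ is a
nonzero $\psi\in\mathbb S$ with
\begin{equation}\label{half}
\int_0^\infty\psi'v'\,dt=\mu^2\int_0^\infty\psi v\,dt
\qquad\text{for all compactly supported }v\in\mathbb S .
\end{equation}
The next proof uses the subspace of splines with vanishing even derivatives at
the boundary, which is familiar from outlier removal \cite{MSS}.

\begin{lemma}\label{modes}
The boundary modes decay exponentially and span a space of finite dimension
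$m=m(p)$. We have $m=0$ for $p\le2$ and $m=1$ for $p=3,4$. For every $p\ge3$ there
is a mode with $\mu>\sigma$.
\end{lemma}

\begin{proof}
Extend the coefficient sequence $(\psi_i)$ by zero to $i\le0$. Its convolution
with the Fourier coefficients of $f_p-\mu^2g_p$ is supported in a fixed finite
set. If $\mu>\sigma$, this symbol has no real zero, so $\psi$ decays
exponentially. If $\mu\le\sigma$, then by \eqref{factor} the sequence
$\hat r(\mu,\cdot)*\psi$ is eventually an $\ell^2$ solution of a three-term
recurrence with unimodular roots. It is therefore supported in a fixed finite
set, and $|\psi_i|\le Ce^{-\gamma i}\|\psi\|$ uniformly in $\mu\le\sigma$. By
compactness, an orthonormal family of such modes is finite.

The splines with $v^{(2l)}(0)=0$ for $2\le2l\le p-1$ extend oddly to cardinal
splines on $\mathbb R$, so their Rayleigh quotient is at most $\sigma^2$. They
have codimension $\lfloor(p-1)/2\rfloor$ in $\mathbb S$. Hence the spectrum above
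$\sigma^2$ consists of at most that many eigenvalues.

Let $p\ge3$, with $d=1$ for odd $p$ and $d=2$ for even $p$. For $\xi\in\mathbb R$,
let $\{\xi\}\in(-\pi,\pi]$ be its representative modulo $2\pi$. Then
$\ii\,\xi^{-p-1}(\xi^d-\{\xi\}^d)$ is the Fourier transform of the odd extension
of an element of $\mathbb S$. The factor $|\xi^d-\{\xi\}^d|$ vanishes for
$|\xi|<\pi$ and is nondecreasing in $|\xi|$. By Chebyshev's integral inequality,
the Rayleigh quotient of this element is at least
\[
\frac{\int_\pi^\infty\xi^{-2p}d\xi}{\int_\pi^\infty\xi^{-2p-2}d\xi}
=\pi^2\,\frac{2p+1}{2p-1}>\pi^2\sum_{k\ge0}(2k+1)^{-2p}\ge\sigma^2 .
\]
So a mode with $\mu>\sigma$ exists.

It remains to exclude $\mu\le\sigma$ when $p\le4$. The odd extension of a mode has
Fourier transform $\xi^{-p-1}(c_0\xi^d+\mathcal T(\xi))$, where $\mathcal T$ is
$2\pi$-periodic and locally square integrable, and $c_0=0$ if $p\le2$. Testing
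with all cardinal B-splines gives
\[
(S_{2p}-\mu^2S_{2p+2})\,\mathcal T=-c_0G,\qquad G=S_{2p-d}-\mu^2S_{2p+2-d}.
\]
Thus $c_0\neq0$, which settles $p\le2$. Moreover $G/(S_{2p}-\mu^2S_{2p+2})$ must
be square integrable near $\vartheta(\mu)$, where the denominator vanishes. For
$p=4$, at that point $G=(S_6S_{10}-S_8^2)/S_{10}>0$, a contradiction. For $p=3$ we
have $S_8G=S_7(S_6-\mu^2S_8)-(S_6S_7-S_5S_8)$. The formulas $S_2=(1+z^2)/4$ and
$S_{l+1}=-S_l'/l$, with $z=\cot(\theta/2)$, give
\[
S_6S_7-S_5S_8=\frac{z(1+z^2)^2(15z^2+17)}{2^{11}\cdot4725}.
\]
This has no zero in $(0,\pi)$. At $\pi$ its zero is simple, whereas
$S_6-\sigma^2S_8$ has a double zero there. This is again a contradiction.
\end{proof}

Choose $L^2$-orthonormal modes $\psi_1,\dots,\psi_m$ with frequencies $\mu_j$. In
each eigenspace we choose them to diagonalize the form
$\frac1{2\mu}\int_0^\infty t(\psi'^2+\mu^2\psi^2)\,dt$, and we denote its value at
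$\psi_j$ by $\kappa_j$. We fix a constant $Y$ that exceeds $y_+$, every
$\mu_j/\min\rho$ and every $\sqrt{\lambda_k}/n$ by at least $1$.

For $0<s<\sigma$, equation \eqref{half} with $\mu=s$ has a bounded solution with
coefficients
\begin{equation}\label{delta}
\sin\Big(\vartheta(s)\big(i-\tfrac{p-1}2\big)+\delta(s)\Big)+O(e^{-\gamma i}).
\end{equation}
The phase shift $\delta(s)\in\mathbb R/\pi\mathbb Z$ depends only on $p$ and $s$.
Its existence and uniqueness are shown in the proof of Proposition \ref{red}. For
$p\le2$, odd reflection gives $\delta=0$.

\section{Reduction to a Jacobi matrix}\label{sec3}

In this section we split off the boundary modes and compare the remaining pencil
with a tridiagonal matrix. The endpoints are denoted by $\iota\in\{0,1\}$. Objects
attached to $\iota=1$ are written with the order of the indices reversed.

Truncate the coefficients of $\psi_1,\dots,\psi_m$ to $i\le n/3$, and place a copy
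at each end. Let $\cB$ be the $2m$-dimensional span of these vectors, $P$ the
$M$-orthogonal projection onto $\cB$, and $Q=I-P$. For a small $\gamma>0$ put
$|v|_\gamma^2=\sum_i(e^{-\gamma i}+e^{-\gamma(N+1-i)})v_i^2$.

\begin{lemma}\label{split}
The eigenvalues of $(K,M)$ restricted to $\cB$ are $(\omega/n)^2$, where
\begin{equation}\label{bdry}
\omega=\frac{n\mu_j}{\phi'(\iota)}
-(-1)^\iota\,\frac{\kappa_j\phi''(\iota)}{\phi'(\iota)^2}+o(1),
\qquad 1\le j\le m,\quad\iota\in\{0,1\}.
\end{equation}
Moreover, $|K(Pv,Qv)|\le Cn^{-1}M(Pv)^{1/2}|Qv|_\gamma$.
\end{lemma}

\begin{proof}
Near the left end, $\rho(t/n)=\rho(0)+\rho'(0)t/n+o(t/n)$. First-order
perturbation theory for the $m\times m$ pencil gives
\[
(\omega/n)^2=\rho(0)^{-2}\Big(\mu_j^2-\frac{2\mu_j\kappa_j\rho'(0)}{n\rho(0)}\Big)+o(1/n),
\]
which is \eqref{bdry}. The right end is symmetric. For a truncated mode $\psi_j$
at the end $\iota$, orthogonality gives
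$K(\psi_j,Qv)=(K-\mu_j^2\rho(\iota)^{-2}M)(\psi_j,Qv)$. The vector
$(K-\mu_j^2\rho(\iota)^{-2}M)\psi_j$ has entries $O(n^{-1}e^{-\gamma i})$, which
proves the last claim.
\end{proof}

Define
\[
K^0(v)=K(Pv)+K(Qv),\qquad
K^\pm(v)=K^0(v)\pm\big(n^{-3/2}M(Pv)+Cn^{-1/2}|Qv|_\gamma^2\big).
\]
By Lemma \ref{split}, $K^-\le K\le K^+$ and $\|K-K^0\|=O(1/n)$. For
$\bullet\in\{-,0,+\}$, let $\cN^\bullet_\flat(y)$ be the index of $K^\bullet-y^2M$
restricted to the range of $Q$. Interlacing gives
\begin{equation}\label{interlace}
|\cN_n(y)-\cN_\flat^0(y)|\le2m .
\end{equation}

For a bounded sequence $W$, let $J_W$ be the tridiagonal matrix on $\mathbb N$
with diagonal $2-W_i$ and off-diagonal entries $-1$. Let $\ell^2_\gamma$ be the
space with norm $(\sum e^{2\gamma i}v_i^2)^{1/2}$. Let
$\cE=\ell^2_\gamma\otimes\ell^2_\gamma$ be the corresponding Hilbert space of
matrices, and $\cE_s$ its symmetric part. The next lemma turns an exponentially
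decaying corner into a finite one.

\begin{lemma}\label{normal}
Let $w_*\in\mathbb R$ and $H_*\in\cE_s$, and suppose that $z+1/z\ne2-w_*$ for
$|z|=e^\gamma$. There are an integer $L$ and smooth maps $X(W,H)\in\cE$ and
$F(W,H)\in\cE_s$, defined near $(w_*,H_*)$ in $\ell^\infty\times\cE_s$, such that
$\|X\|<1/2$, $F$ is supported in $\{1,\dots,L\}^2$, and
\[
(I+X)^T(J_W+H)(I+X)=J_W+F .
\]
\end{lemma}

\begin{proof}
The operator $A=J_{w_*}+H_*$ is Fredholm on $\ell_\gamma^2$, since it is a compact
perturbation of a Toeplitz operator with nonvanishing symbol \cite{BoS}. Let $\Pi$
be the orthogonal projection of $\ell^2_\gamma$ onto its range. If $Z\in\cE_s$ and
$(I-\Pi)Z(I-\Pi)^T=0$, then $Z=U+U^T$ with $U=\Pi Z-\frac12\Pi Z\Pi^T$, and $U=AX$
for some $X\in\cE$. So the map $X\mapsto AX+X^TA$ has closed range of finite
codimension in $\cE_s$. By density, this range has a finite-dimensional complement
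$\mathcal F$ consisting of finitely supported matrices. The map
\[
\cE\times\mathcal F\ni(X,F')\longmapsto(I+X)^T(J_W+H)(I+X)-J_W-F'\in\cE_s
\]
is then a submersion at $(0,0)$ when $(W,H)=(w_*,H_*)$, with value $H_*$. By the
implicit function theorem it attains every value $Z$ near $H_*$, with $(X,F')$
small and smooth in $(W,H,Z)$. Fix a finitely supported such $Z$, and put
$F=F'+Z$.
\end{proof}

For integers $a<b$ and $\alpha=(\alpha_0,\alpha_1)\in\mathbb R^2$, consider
\begin{gather}
-v_{i-1}+(2-W_i)v_i-v_{i+1}=0\quad(a<i\le b),\qquad W_i=w(y\rho(x_i)),\label{rec}\\
v_a=\alpha_0v_{a+1},\qquad v_{b+1}=\alpha_1v_b.\label{robin}
\end{gather}
Let $J(y,\alpha)$ be the Jacobi matrix of this system and
$\nu(y,\alpha)=\ind J(y,\alpha)$. This index is nondecreasing in $y$, $\alpha_0$
and $\alpha_1$. Below, a scalar added to $\alpha$ is added to both components.

\begin{proposition}\label{red}
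Let $y_*\in[0,Y]$. There are a neighborhood $I_*$ of $y_*$, integers $a,a'\ge p$
and $\nu_0$, and a smooth map $\alpha:I_*\to\mathbb R^2$ with the following
property. Put $b=N-a'$ and $\eta_n=C(\varpi_n+n^{-1/2})$. For all $y\in I_*$ with
$y\ge n^{-2/5}$, and all $\bullet\in\{-,0,+\}$,
\begin{equation}\label{sandwich}
\nu\Big(y-\frac{\eta_n}n,\ \alpha(y)-Cn^{-1/2}\Big)\le\cN_\flat^\bullet(y)-\nu_0\le
\nu\Big(y+\frac{\eta_n}n,\ \alpha(y)+Cn^{-1/2}\Big).
\end{equation}
The constants depend on $\rho$ only through $\rho(0)$, $\rho(1)$ and positive
upper and lower bounds for $\rho'$.

Furthermore, let $s=y_*\rho(\iota)$. Consider the recurrence on a half-line with
$W_i\equiv w(s)$ and the boundary condition given by $\alpha_\iota(y_*)$. Then:
\begin{enumerate}
\item[(i)] it has no nonzero $\ell^2$ solution;
\item[(ii)] if $0<s<\sigma$, its solutions are the multiples of
$\sin\big(\vartheta(s)\,n|x_i-\iota|+\delta(s)\big)$.
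\end{enumerate}
\end{proposition}

\begin{proof}
The number $\cN^\bullet_\flat(y)$ is the index, on the whole space, of the form
$K^\bullet(Qv)+(Y^2+1)M(Pv)-y^2M(v)$. By Lemma \ref{split}, the matrix of this
form is $K-y^2M$ plus one corner term at each end. Up to $O(n^{-1/2})$ in $\cE$,
that term equals
\[
G^\iota=\rho(\iota)\sum_{j=1}^m\Big(Y^2+1-\frac{\mu_j^2}{\rho(\iota)^2}\Big)
(M_\infty\psi_j)(M_\infty\psi_j)^T .
\]
Here $K_\infty$ and $M_\infty$ are the matrices of the two integrals in
\eqref{half}. We set
\[
A^\iota(y)=\rho(\iota)^{-1}K_\infty-y^2\rho(\iota)M_\infty+G^\iota .
\]

\emph{Step 1: smoothing.} Extend $\rho$ to a positive $C^1$ function on
$\mathbb R$ that is smooth outside $[0,1]$ and constant far away. Mollify it with
an even kernel at the scale $1/(ny)\le n^{-3/5}$. The result $\tilde\rho$
satisfies
\[
|\tilde\rho-\rho|\le\eta_n/(ny),\qquad|\tilde\rho'|\le C,\qquad
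|\tilde\rho''|\le\eta_nny .
\]
Thus $K-y^2M$ lies between two forms
$(1+O(\eta_n/(ny)))(\tilde K-\tilde y^2\tilde M)$, built from $\tilde\rho$, with
$|\tilde y-y|\le C\eta_n/n$. Dividing by the scalar factor changes the corner
terms by $O(n^{-1/2})$. It suffices to treat these two forms. The constant in
$\eta_n$ may increase from line to line.

\emph{Step 2: removing the factor $r$.} For a symbol $\mathfrak c(x,\theta)$ that
is even in $\theta$, let $\Op(\mathfrak c)_{ij}=\hat{\mathfrak c}_{i-j}(x_{ij})$,
where $x_{ij}=(x_i+x_j)/2$. Put
\[
\mathfrak a=\tilde\rho^{-1}(f_p-\tilde y^2\tilde\rho^2g_p),\qquad
\mathfrak b=\big(\tilde\rho/r(\tilde y\tilde\rho,\theta)\big)^{1/2},\qquad
\varepsilon=n^{-2}(1+\|\tilde\rho''\|_\infty)\le\eta_ny/n .
\]
For cardinal B-splines, the products $B_iB_j$ and $B_i'B_j'$ are even about
$nx_{ij}$. So, outside two corners of fixed size, the banded matrix
$\tilde K-\tilde y^2\tilde M$ has entries $\Op(\mathfrak a)_{ij}+O(\varepsilon)$.
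On $\mathbb Z$, expand
\[
\sum_{k,l}\hat{\mathfrak b}_{i-k}(x_{ik})\,\hat{\mathfrak a}_{k-l}(x_{kl})\,
\hat{\mathfrak b}_{l-j}(x_{lj})
\]
about $x_{ij}$. The first-order terms cancel under the involution
$(k,l)\mapsto(i+j-l,\,i+j-k)$. The Fourier coefficients of $\mathfrak b$ and of
its $x$-derivatives decay exponentially, so
\[
\Op(\mathfrak b)\Op(\mathfrak a)\Op(\mathfrak b)=\Op(\mathfrak b^2\mathfrak a)+O(\varepsilon)
\]
in operator norm. By \eqref{factor},
$\mathfrak b^2\mathfrak a=2-2\cos\theta-w(\tilde y\tilde\rho)$, and
$w(\tilde y\tilde\rho)=w(y\rho)+O(\eta_ny/n)$.

Let $\mathsf B$ be the $N\times N$ section of $\Op(\mathfrak b)$. It is positive
definite, because $\Op(\mathfrak b)=c+\Op(\sqrt{\mathfrak b-c})^2+O(1/n)$ for a
small $c>0$. Congruence by $\mathsf B$ transforms our matrix into
\begin{equation}\label{step2}
J_N(y)+H_n^0+H_n^1+\mathsf R,\qquad\|\mathsf R\|\le\eta_ny/n .
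\end{equation}
Here $J_N(y)$ is the $N\times N$ tridiagonal matrix with the potential $W_i$ of
\eqref{rec}. The matrix $H_n^\iota$ collects the corner term and the summands
with $k,l$ near or beyond the end $\iota$. These decay exponentially in $i+j$.
Freezing their coefficients gives, for small $\gamma$,
\[
H_n^\iota=H^\iota(y)+O(n^{-1/2})\ \text{ in }\cE,\qquad
H^\iota(y)=TA^\iota(y)T-J_{w(y\rho(\iota))},
\]
where $T$ is the half-line Toeplitz matrix with symbol
$(\rho(\iota)/r(y\rho(\iota),\theta))^{1/2}$.

\emph{Step 3: finite corners.} At each end, apply Lemma \ref{normal} with
$w_*=w(y_*\rho(\iota))$ and $H_*=H^\iota(y_*)$. Its hypothesis holds for all but
at most one $\gamma$. Take $H=H_n^\iota$, and take for $W$ the actual potential on
the first $\sqrt n$ sites and the constant $w(y\rho(\iota))$ afterwards. Truncate
$X$ at $n/3$. The resulting errors are $O(e^{-c\sqrt n})$ and are absorbed in
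$\mathsf R$. So \eqref{step2} is congruent to a matrix of the same form, with
$H_n^\iota$ replaced by a corner $F^\iota(y)+O(n^{-1/2})$ of fixed size $L\ge p$,
where $F^\iota$ is smooth. Since $\partial_yW_i\asymp y$, we have
\[
J_N(y+\eta_n/n)\le J_N(y)+\mathsf R\le J_N(y-\eta_n/n).
\]

\emph{Step 4: the frozen problem.} The operator $T$ has a positive analytic
symbol, so it is invertible on $\ell^2$ and on $\ell^\infty$ \cite{BoS}. The map
$T(I+X)$ therefore carries the bounded null sequences of $J_{w_*}+F^\iota(y_*)$
bijectively onto those of $A^\iota(y_*)$, and likewise for $\ell^2$ null
sequences. Up to exponentially small terms, it multiplies a sinusoid by a positive
constant.

Pairing with $\psi_j$ shows that the bounded null sequences of $A^\iota(y_*)$ are
exactly the bounded solutions of \eqref{half} with $\mu=s$ that are orthogonal to
all boundary modes. In particular, none is in $\ell^2$ except zero. Any other
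bounded solution of \eqref{half} differs from one of these by a boundary mode.

\emph{Step 5: Schur complement.} Let $\Gamma_l$ be the leading $l\times l$ block
of $J_{w_*}+F^\iota(y_*)$. One of $\Gamma_L,\Gamma_{L+1}$ is invertible. Otherwise
they have null vectors $v$ and $v'$. The last entry of each is nonzero, since
extension by zero would otherwise give an $\ell^2$ null vector. Pairing the first
$L$ equations for $v'$ with $v$ gives $v_Lv'_{L+1}=0$, a contradiction.

Eliminate the invertible block at each end, and call the two sizes $a$ and $a'$.
The Schur complement is $J(\cdot,\alpha)$, where $\alpha_\iota$ is the last
diagonal entry of the inverse block. This entry equals a smooth function
$\alpha_\iota(y)$ plus $O(n^{-1/2})$. The blocks contribute a constant $\nu_0$ to
the index, and \eqref{sandwich} follows.

The same elimination in the frozen problem, combined with Step 4, gives (i). For
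$0<s<\sigma$ it shows that the bounded null sequences form a line and are
sinusoids beyond the block. This proves the existence and uniqueness of
$\delta(s)$ in \eqref{delta}, and (ii).
\end{proof}

\section{Phase analysis}\label{sec4}

We now study real solutions $v\not\equiv0$ of \eqref{rec} for
$\frac12n^{-2/5}\le y\le Y+1$. Put
\[
D_i=\sigma-y\rho(x_i),\qquad\theta_i=\vartheta(y\rho(x_i)).
\]
The sequence $D_i$ decreases by steps of order $y/n$, and it is bounded below by a
positive constant when $y$ is small. Where $D_i>0$, define
\[
Z_i=\frac{v_{i+1}-e^{-\ii\theta_i}v_i}{\sqrt{\sin\theta_i}},\qquad
\zeta_i=\arg Z_i,\qquad\text{so that}\qquad
v_i=\frac{|Z_i|\sin\zeta_i}{\sqrt{\sin\theta_i}} .
\]

\begin{lemma}\label{wkb}
Let $a\le i\le j\le b$ and $D_j\ge\frac12n^{-2/3}$. With the branch of the
logarithm fixed by \eqref{step} below,
\[
\Big|\log\frac{Z_j}{Z_i}-\ii n\int_{x_i}^{x_j}\vartheta(y\rho)\,dx\Big|\le
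C\Big(\frac1{nyD_j^{3/2}}+\varpi_n(1+|\log D_j|)\Big).
\]
The number of sign changes of $v_i,\dots,v_j$ is $(\zeta_j-\zeta_i)/\pi+O(1)$.
\end{lemma}

\begin{proof}
Let $\beta_l=(\theta_{l+1}-\theta_l)/\sin\theta_l$ and
$\chi_l=e^{-\ii(\theta_l+2\zeta_l)}$. By \eqref{theta}, $\beta_l\asymp1/(nD_l)$.
We shall use
\begin{equation}\label{sums}
\frac1n\sum_{l\le j}D_l^{-1}\le C(1+|\log D_j|),\qquad
\frac1n\sum_{l\le j}D_l^{-q}\le C_qD_j^{1-q}\quad(q>1).
\end{equation}
The recurrence gives
\begin{equation}\label{exact}
\sqrt{\sin\theta_{l+1}}\,Z_{l+1}=e^{\ii\theta_{l+1}}\big(v_{l+1}-e^{-\ii\theta_{l+1}}v_l\big).
\end{equation}
Insert $v_l=(Z_l-\bar Z_l)/(2\ii\sqrt{\sin\theta_l})$ and expand in $\beta_l$. This
yields
\begin{equation}\label{step}
\log\frac{Z_{l+1}}{Z_l}=\ii\,\frac{\theta_l+\theta_{l+1}}2-\frac{\beta_l}2\chi_l+O(\beta_l^2).
\end{equation}
In particular,
$e^{-2\ii\zeta_{l+1}}-e^{-2\ii\zeta_l}=-2\ii\chi_l\sin\theta_l+O(\beta_l)$.
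Summation by parts then gives, for any complex weights $k_l$,
\begin{equation}\label{abel}
\Big|\sum k_l\chi_l\sin\theta_l\Big|\le
C\Big(\max|k_l|+\sum|k_{l+1}-k_l|+\sum\beta_l|k_l|\Big).
\end{equation}

Let $\varrho$ be a regularization of $\rho'$ at the scale $n^{-1/2}$, so that
$|\varrho-\rho'|\le C\varpi_n$ and $|\varrho'|\le C\varpi_nn^{1/2}$. Put
\begin{equation}\label{tilde}
\tilde\beta_l=\frac{y\,\varrho(x_l)\,\vartheta'(\sigma-D_l)}{n\sin\theta_l}.
\end{equation}
Then $\beta_l-\tilde\beta_l=O(\varpi_n\beta_l+\beta_l^2)$. The same bound holds
for the difference between $(\theta_l+\theta_{l+1})/2$ and
$n\int_{x_l}^{x_{l+1}}\vartheta(y\rho)\,dx$. By \eqref{sums}, these errors have
an acceptable sum. The weights $k_l=\tilde\beta_l/\sin\theta_l$ satisfy
\[
k_l\asymp\frac1{nyD_l^{3/2}},\qquad
|k_{l+1}-k_l|\le Ck_l(\beta_l+\varpi_nn^{-1/2}).
\]
Hence \eqref{abel} and \eqref{sums} give
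\[
\Big|\sum\tilde\beta_l\chi_l\Big|\le\frac C{nyD_j^{3/2}}+\frac{C\varpi_n}{y\sqrt{nD_j}} .
\]
Since $y\sqrt{D_j}\ge cn^{-2/5}$, the first claim follows.

By \eqref{exact}, $\zeta_{l+1}-\theta_{l+1}$ is within $O(\beta_l)$ of $\zeta_l$,
and its sine has the sign of $v_l$. As $0<\theta_{l+1}<\pi$, the integer
$\lfloor\zeta_l/\pi\rfloor$ increases by $0$ or $1$ at each step. This proves the
second claim.
\end{proof}

To pass the turning point $D=0$, put
\[
u_i=(-1)^iv_i,\qquad \Delta_i=u_{i+1}-u_i,\qquad q_i=W_i-4,\qquad
\cA_i=u_i^2+n^{2/3}\Delta_i^2 .
\]
Then $\Delta_i-\Delta_{i-1}=q_iu_i$, and $q_i$ is comparable to $-D_i$. Also,
\begin{equation}\label{AZ}
|v_{i+1}-e^{-\ii\theta}v_i|^2\asymp n^{-2/3}\cA_i\qquad
\text{whenever }\pi-\theta\asymp n^{-1/3}.
\end{equation}
We call a sequence of parameters $(y,\alpha)$, indexed by $n$, \emph{admissible}
if $y\to y_*$ and $\alpha=\alpha(y)+O(n^{-1/2})$, in the notation of Proposition
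\ref{red}.

\begin{lemma}\label{forb}
Let $(y,\alpha)$ be admissible, and let $v$ satisfy \eqref{rec} and
$v_{b+1}=\alpha_1v_b$. Let $j\in[a,b]$ satisfy $|D_j|\le2n^{-2/3}$, or let $j=a$
and $D_a\le2n^{-2/3}$. Then
\[
\max_{j\le i\le b}u_i^2+n^{-1/3}\sum_{i=j}^bu_i^2\le C\cA_j .
\]
If $y_*>y_+$, then $J(y,\alpha)$ is nonsingular for large $n$.
\end{lemma}

\begin{proof}
While $|q_i|\le Cn^{-2/3}$, the quantity $\cA_i$ changes by a factor
$1+O(n^{-1/3})$ per step, and there are $O(n^{1/3})$ such steps. This settles the
case where $n^{2/3}q_b$ is bounded above. Passing to subsequences, we may
therefore assume $n^{2/3}q_b\to\infty$. After moving $j$ forward, we may also
assume $q_j\ge n^{-2/3}$. Note that now $y_*\ge y_-$.

We claim that there is $b'=b-O(1)$ such that
\begin{equation}\label{claim}
|u_i|\le C|u_{b'}|\quad(b'\le i\le b),\qquad
u_{b'}\Delta_{b'}\le o(\sqrt{q_b})\,u_{b'}^2 .
\end{equation}
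Suppose first that $y_*=y_-$ and $\alpha_1(y_*)=-1$. Then $q_b\to0$ and
\[
\Delta_b/u_b=-1-\alpha_1=O(|y-y_-|+n^{-1/2})=O(q_b+n^{-1/2})=o(\sqrt{q_b}),
\]
so $b'=b$ works. In all other cases, read the frozen solution from right to left.
It is affine and nonconstant if $y_*=y_-$, and it grows exponentially if
$y_*>y_-$, by Proposition \ref{red}(i). So $0<u_{b'+1}/u_{b'}<1$ after a fixed
number of steps. By continuity this holds for the actual solution, which proves
\eqref{claim}.

Summation by parts gives
\[
\Sigma:=\sum_{i=j+1}^{b'}q_iu_i^2+\sum_{i=j}^{b'-1}\Delta_i^2
=u_{b'}\Delta_{b'}-u_j\Delta_j .
\]
The last $\lceil q_b^{-1/2}\rceil$ sites up to $b'$ lie beyond $j$, and
$q_i\ge q_b/2$ on them. The discrete trace inequality on these sites gives
$\sqrt{q_b}\,u_{b'}^2\le C\Sigma$. By \eqref{claim}, we get
$\Sigma\le2|u_j\Delta_j|\le n^{-1/3}\cA_j$. Hence $\sum u_i^2\le Cn^{1/3}\cA_j$,
and
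\[
\max_{j\le i\le b'}u_i^2\le u_j^2+2\Big(\sum u_i^2\Big)^{1/2}\Sigma^{1/2}\le C\cA_j .
\]

If $y_*>y_+$, all $q_i$ are positive, so the inequality $0<u_{i+1}/u_i<1$
propagates from $b'$ to every smaller index. In the same way, the left boundary
condition forces $u_{i+1}/u_i>1$ at some index $a+O(1)$. So no nonzero solution
satisfies both conditions in \eqref{robin}.
\end{proof}

We can now count eigenvalues in a window of length $O(1/n)$.

\begin{proposition}\label{local}
Let $y_n\to y_*\in[0,Y]$ with $y_n\ge2n^{-2/5}$. There are real numbers $c_n$ such
that, uniformly for bounded $t$ and for $\bullet\in\{-,0,+\}$,
\begin{equation}\label{window}
\Big\lfloor\frac{c_n+t\Psi'(y_*)-o(1)}\pi\Big\rfloor\le
\cN_\flat^\bullet\Big(y_n+\frac tn\Big)\le
\Big\lfloor\frac{c_n+t\Psi'(y_*)+o(1)}\pi\Big\rfloor .
\end{equation}
If $y_*>y_+$, the middle term is independent of bounded $t$ and of $\bullet$ for
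large $n$.
\end{proposition}

\begin{proof}
We work in the box $|y-y_n|\le C/n$, $|\alpha-\alpha(y_n)|\le Cn^{-1/2}$. The last
assertion follows from \eqref{sandwich} and the last part of Lemma \ref{forb}.

If $D_a\ge n^{-2/3}$ at $y=y_n$ (Case 1), let $\theta^*$ be the value of
$\theta_a$ at $y_n$. Otherwise (Case 2), let $\theta^*=\pi-n^{-1/3}$. Let $v$
solve \eqref{rec} with $v_b=1$ and $v_{b+1}=\alpha_1$. Choose a continuous branch
of
\begin{equation}\label{Phi}
\Phi(y,\alpha)=\arg(1-e^{-\ii\theta^*}\alpha_0)-\arg(v_{a+1}-e^{-\ii\theta^*}v_a).
\end{equation}
Then $J(y,\alpha)$ is singular exactly when $\Phi\in\pi\mathbb Z$. The expression
$v_{i+1}\,dv_i-v_i\,dv_{i+1}$ increases by $v_i^2\,dW_i$ from $i-1$ to $i$, and
equals $-d\alpha_1$ at $i=b$. Therefore
\begin{equation}\label{dPhi}
d\Phi=\frac{\sin\theta^*\,d\alpha_0}{|1-e^{-\ii\theta^*}\alpha_0|^2}
+\frac{\sin\theta^*}{|v_{a+1}-e^{-\ii\theta^*}v_a|^2}
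\Big(v_b^2\,d\alpha_1+\sum_{i=a+1}^bv_i^2\,\partial_yW_i\,dy\Big).
\end{equation}
The eigenvalues of $J$ are simple and strictly decreasing in $y$, while $\Phi$ is
strictly increasing in $y$. So $\nu-\lfloor\Phi/\pi\rfloor$ is constant on the
box. By \eqref{sandwich}, it suffices to prove that, uniformly on the box,
\begin{equation}\label{goal}
|\partial_{\alpha_0}\Phi|+|\partial_{\alpha_1}\Phi|=o(n^{1/2}),\qquad
n^{-1}\partial_y\Phi\to\Psi'(y_*).
\end{equation}
We then take $c_n=\Phi(y_n,\alpha(y_n))$ plus a suitable multiple of $\pi$. It is
enough to check \eqref{goal} along an arbitrary sequence of points of the boxes,
and such a sequence is admissible. In both cases
$\partial_{\alpha_0}\Phi\le1/\sin\theta^*\le Cn^{2/5}$.

In Case 2 we have $y_*\ge y_+$, so $\Psi'(y_*)=0$. Lemma \ref{forb} with $j=a$ and
\eqref{AZ} give $\partial_{\alpha_1}\Phi\le Cn^{1/3}$ and
$\partial_y\Phi\le Cn^{2/3}$, as required.

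In Case 1 we have $\theta_a-\theta^*=o(\sin\theta^*)$, so the second prefactor in
\eqref{dPhi} is $(1+o(1))|Z_a|^{-2}$. Rescale $v$ so that $|Z_a|=1$. Let $j$ be
the first index with $D_j\le n^{-2/3}$, or $j=b$ if there is none. Since
$\varpi_n\to0$, Lemma \ref{wkb} gives
\begin{equation}\label{amp}
|Z_i|^2\le CD_i^{-1/8}\qquad(a\le i\le j).
\end{equation}
If $j=b$, then $v_b^2\le|Z_b|^2/\sin\theta_b\le Cn^{5/12}$. If $j<b$, then
$\cA_j\le Cn^{5/12}$ by \eqref{AZ}, and Lemma \ref{forb} gives
$v_b^2\le Cn^{5/12}$ and $\sum_{i>j}v_i^2\le Cn^{3/4}=o(n)$. For $i\le j$,
\[
v_i^2\,\partial_yW_i=|Z_i|^2(1-\cos2\zeta_i)\,\rho(x_i)\,\vartheta'(y\rho(x_i)).
\]
Fix a small $d>0$. By \eqref{amp} and \eqref{theta}, the indices $i\le j$ with
$D_i<d$ contribute $O(nd^{3/8})$ to the sum. On the indices with $D_i\ge d$, Lemma
\ref{wkb} gives $|Z_i|\to1$ uniformly. There, \eqref{abel} bounds the sum of the
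terms $\cos(2\zeta_i)\rho\vartheta'$ by $C_d/y=o(n)$. What remains, divided by
$n$, is a Riemann sum for the integral in \eqref{psi} over
$\{\sigma-y_*\rho\ge d\}$. Letting $d\to0$ proves \eqref{goal}.
\end{proof}

\section{Optimal Weyl's law and eigenfrequency estimations}\label{sec5}

\begin{theorem}[Discrete Weyl's law with remainder]\label{weyl}
Let $p\ge1$ and $\phi\in\mathbf C_{[0,1]}$. Then
\[
\sup_{y\ge0}\Big|\cN_n(y)-\frac n\pi\Psi(y)\Big|\le C(1+\varpi_n\log n).
\]
In particular $R_n=o(\log n)$, and $R_n=O(1)$ if $\phi''$ is H\"older continuous.
\end{theorem}

\begin{proof}
For $y\le n^{-2/5}$, Lemma \ref{low} and \eqref{psi} show that both terms equal
$ny/\pi+O(1)$. For $y\ge Y$ they equal $N$ and $n$. Cover $[0,Y]$ by finitely many
neighborhoods from Proposition \ref{red}. The function $\Psi$ is Lipschitz, and a
change of $\alpha$ alters $\nu$ by at most $2$. By \eqref{interlace} and
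\eqref{sandwich}, it thus suffices to prove the estimate for $\nu(y,0)$.

Let $j$ be the last index with $D_j\ge n^{-2/3}$, or $j=a$ if there is none.
Cutting a Jacobi matrix into two blocks changes its index by $O(1)$. By Sturm's
theorem \cite[Chapter 4]{Te}, the index of the block $i\le j$ is the number of
sign changes of any nonzero solution, up to $O(1)$. By Lemma \ref{wkb} it equals
\[
\frac n\pi\int_0^{x_j}\vartheta(y\rho)\,dx+O(1+\varpi_n\log n).
\]
Cut the block $i>j$ again where $W_i$ reaches $4$. The second piece is negative
definite. The first has size $l=O(n^{1/3})$, and $W_i\ge4-Cn^{-2/3}$ on it.
Comparison with the eigenvalues $2-2\cos(k\pi/(l+1))$ of the second difference
matrix shows that it has $O(1)$ positive eigenvalues. So the block $i>j$ has index
$b-j+O(1)$. Finally, $n\int_{x_j}^1(\pi-\vartheta(y\rho))\,dx=O(1)$ by
\eqref{theta}. Adding the two contributions concludes the proof.
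\end{proof}

Since $\cN_n$ is integer valued, $R_n\ge1/2$, so the bound $O(1)$ is best
possible. The logarithm is also necessary in the full class.

\begin{theorem}[Optimality]\label{sharp}
For every $p\ge1$ and every positive sequence $\epsilon_n\to0$, there is
$\phi\in\mathbf C_{[0,1]}$ such that
\[
\limsup_{n\to\infty}\frac{R_n}{\epsilon_n\log n}=\infty .
\]
\end{theorem}

\begin{proof}
Multiplying $\rho$ by a constant only rescales $y$, so we may drop the condition
$\int\rho=1$, which was not used in Sections \ref{sec3} and \ref{sec4}. Then $R_n$
is a continuous function on the open set
$\mathcal O=\{\rho\in C^1([0,1]):\rho>0,\ \rho'>0\}$. We claim that for every
smooth $\rho\in\mathcal O$, every small $\epsilon>0$ and all large $n$, there is
$\hat\rho\in\mathcal O$ with
\begin{equation}\label{bad}
\|\hat\rho-\rho\|_{C^1}\le C\epsilon,\qquad R_n(\hat\rho)\ge c\epsilon\log n-C .
\end{equation}
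It follows that each open set
$\{\rho:R_n(\rho)>L\epsilon_n\log n\text{ for some }n\ge L\}$, $L\in\mathbb N$, is
dense in $\mathcal O$. Baire's theorem then gives the result.

To prove \eqref{bad}, fix $y\in(y_-,y_+)$. We construct the values $\hat\rho(x_i)$
together with a solution $v$ of \eqref{rec} for $\hat\rho$. Start from
$\hat\rho(x_a)=\rho(x_a)$, $v_a=0$, $v_{a+1}=1$, and set
\[
\hat\rho(x_{i+1})-\hat\rho(x_i)=(1+\epsilon\varsigma_i)\big(\rho(x_{i+1})-\rho(x_i)\big),
\qquad
\varsigma_i=\begin{cases}-\operatorname{sign}\operatorname{Im}\chi_i,&n^{-1/2}\le D_i\le n^{-1/4},\\
0,&\text{otherwise.}\end{cases}
\]
Here $D_i$ and $\chi_i$ refer to $\hat\rho$ and depend only on values that are
already defined. Interpolate by $\hat\rho'=(1+\epsilon\varsigma)\rho'$, with
$\varsigma$ continuous, $|\varsigma|\le2$, and $\varsigma=0$ on the cells where
$\varsigma_i=0$. Then $\hat\rho-\rho=O(n^{-1/4})$. A correction of $C^1$ norm
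$O(n^{-1/4})$ near $x=1$ restores $\hat\rho(1)=\rho(1)$.

Define $\tilde\beta_i$ by \eqref{tilde} with $\varrho=\rho'$, which is smooth. Then
$\beta_i=(1+\epsilon\varsigma_i)\tilde\beta_i+O(\beta_i^2)$. Let $j$ be the last
index with $D_j\ge n^{-2/3}$. As in Lemma \ref{wkb}, \eqref{abel} gives
$\sum_{i<j}\tilde\beta_i\chi_i=O(1)$. Since $\theta_i$ is monotone, summing
\eqref{step} yields
\[
\zeta_j-\zeta_a=n\int_0^{x_j}\vartheta(y\hat\rho)\,dx
+\frac\epsilon2\sum_{n^{-1/2}\le D_i\le n^{-1/4}}\tilde\beta_i\,|\operatorname{Im}\chi_i|+O(1).
\]
Consider a dyadic block $d\le D_i\le2d$ in this range. It has $\asymp nd$ indices,
and $\tilde\beta_i\asymp1/(nd)$ on it. At each step $\chi_i$ turns through the
angle $2(\pi-\theta_i)+O(\beta_i)\asymp\sqrt d$. It therefore makes
$\asymp nd^{3/2}\ge n^{1/4}$ turns in the block, in small steps of comparable
size. So $|\operatorname{Im}\chi_i|\ge1/2$ for a fixed proportion of the indices,
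and the block contributes at least $c\epsilon$. There are $\asymp\log n$ blocks.

The counting argument of Theorem \ref{weyl} now gives
$\nu(y,0)\ge n\Psi(y)/\pi+c\epsilon\log n-C$, with $\Psi$ computed for
$\hat\rho$. The constants of Proposition \ref{red} are uniform over these
$\hat\rho$, and $\eta_n$ is bounded. Hence $\cN_n(y+C/n)\ge\nu(y,0)-C$. As $\Psi$
is uniformly Lipschitz, \eqref{bad} follows.
\end{proof}

Let $\sqrt\xi(x)=\Psi^{-1}(\pi x)$, $0\le x\le1$, be the monotone rearrangement of
the frequency symbol. By \eqref{psi}, $\sqrt\xi(x)=\pi x+O(x^3)$, so the slope in
\cite[Theorem 3.1]{LER} equals $\pi$. The next result is a quantitative and
unconditional form of \cite[Corollary 5.3]{LER}.

\begin{corollary}\label{rel}
Let $p\ge1$ and $\phi\in\mathbf C_{[0,1]}$. For every $k$ with
$\sqrt{\lambda_k}\le ny_+$,
\[
\bigg|\frac{\sqrt{\lambda_k}}{n\sqrt\xi\big(\frac k{N+1}\big)}-1\bigg|
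\le C\Big(\frac{R_n}n\Big)^{2/3}.
\]
\end{corollary}

\begin{proof}
We have $|\Psi(\sqrt{\lambda_k}/n)-\pi k/(N+1)|\le CR_n/n$. By \eqref{psi},
$\Psi^{-1}$ is H\"older continuous of order $2/3$, which settles the case
$k\ge cn$. Near $0$ it is Lipschitz, so for $k\le cn$ the relative error is at
most $CR_n/k$. By Lemma \ref{low} it is also at most $C(k^2/n^2+1/n)$. The smaller
of these two bounds is $O((R_n/n)^{2/3})$.
\end{proof}

\begin{remark}
The ordering theorem \cite[Theorem 4.1]{LER} requires a fixed positive difference
between the functions $\Psi$ of two maps $\phi_1,\phi_2$. By Theorem \ref{weyl}, a
difference of order $(\log n)/n$ is enough. Indeed, if
$\Psi_{\phi_1}(y)-\Psi_{\phi_2}(y)>\pi(R_n^{\phi_1}+R_n^{\phi_2})/n$ at
$y=(\lambda_k^{\phi_2})^{1/2}/n$, then $\cN^{\phi_1}_n(y-0)>k$, and so
$\lambda_k^{\phi_1}<\lambda_k^{\phi_2}$.
\end{remark}

\section{Impact of reparametrization on the gaps}\label{sec6}

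We first show that the Weyl's law can be differentiated once the boundary modes
are set aside. No regularity beyond $\mathbf C_{[0,1]}$ is needed.

\begin{theorem}[Spacing of the eigenfrequencies]\label{spacing}
Let $p\ge1$ and $\phi\in\mathbf C_{[0,1]}$. For large $n$, the numbers
$\sqrt{\lambda_k}$ can be divided into $2m$ boundary eigenfrequencies and $N-2m$
bulk eigenfrequencies $\omega_1<\dots<\omega_{N-2m}$ so that the following hold.
\begin{enumerate}
\item[1.] The boundary eigenfrequencies satisfy \eqref{bdry}, with $O(1)$ in place
of $o(1)$ in the exceptional case $\mu_j/\phi'(\iota)=y_+$.
\item[2.] We have $\omega_{N-2m}\le n(y_++o(1))$ and
\[
\lim_{n\to\infty}\ \max_{1\le k<N-2m}
\Big|\frac\pi{\omega_{k+1}-\omega_k}-\Psi'\Big(\frac{\omega_k}n\Big)\Big|=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\Omega_k/n)^2$ be the ordered eigenvalues of $(K^0,M)$. Each of them belongs
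to the range of $P$ or to the range of $Q$. We call $\sqrt{\lambda_k}$ a boundary
or a bulk eigenfrequency accordingly. Since $\|K-K^0\|=O(1/n)$,
\begin{equation}\label{crude}
|\sqrt{\lambda_k}-\Omega_k|\le Cn/\sqrt{\lambda_k}.
\end{equation}
The boundary eigenfrequencies are of order $n$. For
$\sqrt{\lambda_k}\le3n^{3/5}$, Lemma \ref{low} gives
$\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}=\pi+O(n^{-1/5})$, and $\Psi'(0)=1$. So it
suffices to consider sequences $k=k(n)$ for which $y_n=\Omega_k/n\ge2n^{-2/5}$
converges to some $y_*$.

We claim that $\sqrt{\lambda_k}-\Omega_k\to0$ if $y_*\neq y_+$. Write
$\cN^\bullet(y)=\ind(K^\bullet-y^2M)$ and fix $\epsilon>0$. For large $n$,
\[
\cN^+(y_n+\epsilon/n)\ge\cN^0(y_n)\ge k,\qquad
\cN^-(y_n-2\epsilon/n)\le\cN^0(y_n-\epsilon/n)<k .
\]
Indeed, on the range of $P$ the three forms differ by $O(n^{-3/2})$. On the range
of $Q$ we apply Proposition \ref{local}, using $\Psi'(y_*)>0$ if $y_*<y_+$ and its
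last assertion if $y_*>y_+$. Since $\cN^+\le\cN_n\le\cN^-$, the claim follows.
Together with Lemma \ref{split} and \eqref{crude}, it proves assertion 1.

Now let $y_n$ be a jump point of $\cN_\flat^0$. Proposition \ref{local} excludes
$y_*>y_+$. If $y_*<y_+$, then \eqref{window} forces $c_n\to0$ modulo $\pi$. It also
shows that the jump has size one, and that the next jump is at
$t=\pi/\Psi'(y_*)+o(1)$. By the claim, the true bulk eigenfrequencies have the
same spacing. If $y_*=y_+$, then $\Psi'(y_*)=0$, and \eqref{window} allows at most
one unit jump for bounded $t$. The gap then tends to infinity, and the $O(1)$
error in \eqref{crude} does not affect this. As $\Psi'$ is continuous, assertion 2
follows.
\end{proof}

To locate the bulk eigenfrequencies, we complete the definition \eqref{delta} by
\[
\delta(s)=\frac{(2p+1)\pi}4\qquad\text{for }s>\sigma .
\]

\begin{theorem}[Quantization rule]\label{quant}
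Let $p\ge1$, $\phi\in\mathbf C_{[0,1]}$ and
$y_n\to y_*\in(0,y_+)\setminus\{y_-\}$. If $y_*>y_-$, assume that
$\varpi_n\log n\to0$. Then $\min_k|\omega_k-ny_n|\to0$ if and only if
\[
n\Psi(y_n)+\delta\big(y_*\phi'(0)\big)+\delta\big(y_*\phi'(1)\big)
\longrightarrow0\pmod\pi .
\]
\end{theorem}

\begin{proof}
By \eqref{window} and the claim in the preceding proof, the first condition holds
exactly when $\Phi(y_n,\alpha(y_n))\to0$ modulo $\pi$. We compute \eqref{Phi}
modulo $\pi$, with $y=y_n$ and $\theta^*=\theta_a$. Write
$\delta_\iota=\delta(y_*\rho(\iota))$. By Proposition \ref{red}(ii), the first term
of \eqref{Phi} is $n\int_0^{x_a}\vartheta(y\rho)\,dx+\delta_0+o(1)$. So it suffices
to prove, for $i=a$, that
\begin{equation}\label{rightphase}
\zeta_i\equiv-n\int_{x_i}^1\vartheta(y\rho)\,dx-\delta_1+o(1)\pmod\pi .
\end{equation}
If $y_*<y_-$, this holds for $i=b$ by Proposition \ref{red}(ii), and Lemma
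\ref{wkb} carries it to $i=a$.

Let $y_*>y_-$, and define $x^*$ by $y\rho(x^*)=\sigma$. Put
$z_i=\Lambda n^{2/3}(x_i-x^*)$, where $\Lambda^3$ is the limit of
$y\rho'(x^*)w'(\sigma)$. For bounded $z_i$, the step in $z$ is $\Lambda n^{-1/3}$
and $q_i=\Lambda^2n^{-2/3}(z_i+o(1))$. Normalize $v$ by $\cA_j=1$, where $j$ is the
first index with $D_j\le n^{-2/3}$. Along any subsequence on which the data at $j$
converge, $u_i$ and its difference quotient converge locally uniformly to a
nonzero solution of $u''=zu$ and its derivative. By Lemma \ref{forb} this solution
is bounded for $z>0$, so it is a multiple of the Airy function $\mathrm{Ai}$.

Fix a large $L$ and choose $i$ with $z_i\to-L$. Then
\[
\sqrt{\sin\theta_i}\,Z_i=(-1)^{i+1}\big(\Delta_i-\ii(\pi-\theta_i)u_i+O(n^{-2/3})\big),
\qquad
n\int_{x_i}^1\big(\pi-\vartheta(y\rho)\big)\,dx\to\tfrac23L^{3/2}.
\]
We use the asymptotics
$\mathrm{Ai}(-L)=\pi^{-1/2}L^{-1/4}\big(\sin(\frac23L^{3/2}+\frac\pi4)+O(L^{-3/2})\big)$
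and the corresponding formula for $\mathrm{Ai}'$ \cite{Ol}. They give
\[
\zeta_i\equiv n\int_{x_i}^1\big(\pi-\vartheta(y\rho)\big)\,dx+\frac\pi4+O(L^{-3/2})+o(1).
\]
Since $n(1-x_i)=n-i+(p-1)/2$, this is \eqref{rightphase} with
$\delta_1=(2p+1)\pi/4$, up to $O(L^{-3/2})$. Lemma \ref{wkb} carries it to $i=a$
with an additional error $O(L^{-3/2}+\varpi_n\log n)$. We conclude by letting
$n\to\infty$ and then $L\to\infty$.
\end{proof}

We end with the uniform gap property. Let
$\mathfrak g_n=\min_{1\le k<N}(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k})$, the minimum
being taken over the whole spectrum.

\begin{corollary}[Uniform gap]\label{gap}
Let $p\ge1$ and $\phi\in\mathbf C_{[0,1]}$.
\begin{enumerate}
\item[1.] If the $2m$ numbers $\mu_j/\phi'(\iota)$ are distinct and larger than
$y_+$, then
\[
\lim_{n\to\infty}\mathfrak g_n=\frac{\pi}{\max\Psi'}>0 .
\]
This holds for every $\phi$ if $p\le2$. For $p=3,4$ it holds whenever
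$\max\phi'/\min\phi'<\mu_1/\sigma$.
\item[2.] Assume that $\varpi_n\log n\to0$, and that some
$y_*=\mu_j/\phi'(\iota)$ lies in $(0,y_+)\setminus\{y_-\}$ with $\Psi(y_*)/\pi$
irrational. Then $\liminf\mathfrak g_n=0$.
\item[3.] Let $p\ge3$, $\mu=\max_j\mu_j$ and $\phi(x)=(1-\tau)x+\tau x^2$. Then
$\liminf\mathfrak g_n=0$ for all but countably many $\tau\in(0,1)$ with
$\max\phi'/\min\phi'>\mu/\sigma$. In particular, the threshold in assertion 1 is
sharp for $p=3,4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the hypothesis of assertion 1, the boundary eigenfrequencies are at distance
at least $cn$ from each other and from the bulk. By Theorem \ref{weyl}, the points
$\omega_k/n$ become dense in $[0,y_+]$. The limit then follows from Theorem
\ref{spacing}, and the special cases follow from Lemma \ref{modes}.

For assertion 2, Theorem \ref{spacing} gives a boundary eigenfrequency
$ny_n=ny_*+c_*+o(1)$, with $c_*$ independent of $n$. Then
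$n\Psi(y_n)=n\Psi(y_*)+c_*\Psi'(y_*)+o(1)$. The sequence $n\Psi(y_*)$ is dense
modulo $\pi$, so the condition of Theorem \ref{quant} holds along a subsequence.
Along it, a bulk eigenfrequency lies within $o(1)$ of this boundary
eigenfrequency.

For assertion 3, we have $\mu>\sigma$ by Lemma \ref{modes}. Hence
$y_*=\mu/\phi'(1)$ lies in $(y_-,y_+)$ for the stated values of $\tau$. For these
values,
\[
\Psi(y_*)=\int_0^1\vartheta\Big(\mu\Big(1-\frac{2\tau(1-x)}{1+\tau}\Big)\Big)\,dx
\]
is strictly decreasing in $\tau$. It is thus a rational multiple of $\pi$ for at
most countably many $\tau$, and assertion 2 applies to all the others.
\end{proof}

\begin{remark}
The boundary eigenfrequency responsible for assertion 3 lies inside the range of
the symbol. It is therefore not an outlier in the sense of \cite{Bi,LER}, and it
leaves no trace in the limiting distribution. A weaker gap survives for every $p$
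and every $\phi\in\mathbf C_{[0,1]}$. Any $2m+2$ consecutive eigenfrequencies
include two bulk ones, so
$\sqrt{\lambda_{k+2m+1}}-\sqrt{\lambda_k}\ge\pi/\max\Psi'-o(1)$ uniformly in $k$.
\end{remark}

\section{Conclusions, further comments, and future work}\label{sec7}

For every degree, the optimal remainder in the discrete Weyl's law over
$\mathbf C_{[0,1]}$ is $o(\log n)$, and it is bounded when $\phi''$ is H\"older
continuous. The derivative of the same function $\Psi$ governs the spacing of the
bulk eigenfrequencies. The only obstruction to a uniform gap is a fixed number of
boundary modes, which are present exactly when $p\ge3$.

Some questions remain open here. For $p\ge5$ we have not proved that the $\mu_j$
are distinct and all larger than $\sigma$. If they are, then assertion 1 of
Corollary \ref{gap} applies to every $\phi$ with $\max\phi'/\min\phi'$ close
enough to $1$. Theorem \ref{quant} does not cover the critical values $y_\pm$,
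although Theorem \ref{weyl} and the spacing law do. Finally, deducing uniform
boundary observability from the gap would require lower bounds for the boundary
traces of the eigenfunctions, which we have not addressed.

\end{document}
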